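\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\title{Optimal Complexity of Finding\\ Nonlinear Production-Consumption Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
R. Polyak showed that the nonlinear production-consumption equilibrium (NPCE) can be found in $\Oh(n^2\varkappa^{-1}\ln\epsilon^{-1})$ operations when the production, consumption and factor operators are Lipschitz and all three are strongly monotone at the equilibrium.

We allow the moduli of monotonicity to vanish. For every productive technology we give three explicit effective moduli, which measure how much monotonicity each operator receives from the other two. When costs and consumption are positive at the equilibrium, a projection method converges linearly as soon as the effective moduli are positive. It evaluates each operator at a frequency set by that operator's own effective condition number.

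Under nondegeneracy conditions on the Lipschitz constants, the three evaluation counts are simultaneously optimal up to absolute constants. This holds for every technology, replicated sufficiently many times, and against randomized methods. If an effective modulus is zero, no dimension-free rate is possible.

Nonnegativity of the technological matrices lets us replace $n^2\varkappa^{-1}$ by $n^2+n^{3/2}\varkappa^{-1}$ in the cost of the matrix operations. We also find the exact extent to which unit costs may decrease with output.

\section{Introduction}
The NPCE model of R. Polyak \cite{Polyak} joins linear programming with Leontief's input-output model and extends the Walras-Wald equilibrium (see \cite{Kuhn}). Unit costs, consumption and factor supply are given by operators $p$, $c$ and $r$, which need not be gradients.

Let $\alpha,\beta,\gamma$ be their moduli of monotonicity at the equilibrium, let $L$ be the Lipschitz constant of the associated variational inequality (VI), and put $\delta=\min\{\alpha,\beta,\gamma\}$ and $\varkappa=\delta/L$. Theorem 5 of \cite{Polyak} states that for $\delta>0$ the extra pseudo-gradient (EPG) method, a version of \cite{Korpelevich}, has complexity
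\begin{equation}\label{eq:old}
\Oh(n^2\varkappa^{-1}\ln\epsilon^{-1}).
\end{equation}

The assumption $\delta>0$ is restrictive. If $\beta>0$, raising the price of a good by $t$ above its equilibrium level lowers its consumption by at least $\beta t$, for every $t>0$. Hence a consumption operator that is nonnegative at all prices, as in \cite{Polyak}, must have $\beta=0$.

For a general VI the order $\varkappa^{-1}\ln\epsilon^{-1}$ cannot be improved (see \cite{Zhang,Shugart}). Operator extrapolation \cite{KLL} attains it with one evaluation per step. A better order must therefore come from the structure of the model.

The closest work is that of Kovalev and Borodich \cite{KB}, which builds on \cite{LanOuyang} and is continued in \cite{Nguyen}. Their sliding method applies to sums of globally monotone operators. With restarts it needs about $L_p/\alpha$, $L_c/\beta$ and $L_r/\gamma$ evaluations of $p$, $c$ and $r$ to halve the error, where $L_p,L_c,L_r$ are the Lipschitz constants. For unconstrained two-block problems whose operators are \emph{gradients}, they also allow zero moduli and determine the optimal complexity among linear-span methods. Error bounds give linear convergence without strong monotonicity as well (see \cite{Tseng95}), but do not give separate optimal counts.

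We treat operators that are not gradients, are defined only on orthants, and are monotone only at the equilibrium. The results are as follows.
\begin{enumerate}
\item We define effective moduli $\hat\alpha\ge\alpha$, $\hat\beta\ge\beta$, $\hat\gamma\ge\gamma$ and halve the error with about $L_p/\hat\alpha$, $L_c/\hat\beta$ and $L_r/\hat\gamma$ evaluations (Theorem \ref{th:upper}). For fixed $\alpha,\gamma>0$ these numbers stay bounded as $\beta\to0$, while \eqref{eq:old} and the sliding bound diverge.
\item Each of the three counts is optimal, even for a method that knows the matrices and the other two operators (Theorem \ref{th:lower}). The answer differs from the gradient case. There an invertible coupling matrix suffices for linear convergence \cite{KB}, and here it does not.
\item The same method has a randomized form in which the matrix operations are cheaper than in \eqref{eq:old} by a factor of up to $\sqrt n$ (Theorem \ref{th:upper}).
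\item Linear convergence remains possible for negative $\alpha$, down to an exact threshold (Theorem \ref{th:negative}).
\end{enumerate}
Several of the tools are known, and we credit them where they are used.

\section{The Model and Its Effective Moduli}
There are $n$ goods and $m\le n$ factors. A \emph{technology} consists of a nonnegative $n\times n$ balance matrix $A$ and a nonnegative $m\times n$ matrix $B\neq0$. The matrix $A$ is productive, so $M=I-A$ is invertible and $M^{-1}=I+A+A^2+\dots$ (see \cite{Gale}).

Let $y=(x,\lambda,v)\in\Omega=\R^n_+\times\R^n_+\times\R^m_+$ collect the outputs, the prices of goods and the prices of factors. We also write $y=(y_1,y_2,y_3)$ and put
\begin{equation}
\begin{gathered}
f(y)=(f_1(y_1);f_2(y_2);f_3(y_3))=(p(x);-c(\lambda);r(v)),\\
Sy=(B^Tv-M^T\lambda;\;Mx;\;-Bx).
\end{gathered}
\end{equation}
The matrix $S$ is skew-symmetric. The pseudo-gradient of \cite{Polyak} is $g(y)=-f(y)-Sy$. By Theorem 1 of \cite{Polyak}, which may serve here as the definition, $y^*\in\Omega$ is an NPCE if and only if
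\begin{equation}\label{eq:VI}
\inner{f(y^*)+Sy^*,y-y^*}\ge0,\qquad\forall y\in\Omega.
\end{equation}
Equivalently, $f(y^*)+Sy^*$ is nonnegative and orthogonal to $y^*$.

Write $(\mu_1,\mu_2,\mu_3)=(\alpha,\beta,\gamma)$ and $(L_1,L_2,L_3)=(L_p,L_c,L_r)$, where $L_i>0$ and $0\le\mu_i\le L_i$. We assume that for $i=1,2,3$ and all $y,y'\in\Omega$
\begin{align}
\inner{f_i(y_i)-f_i(y_i^*),y_i-y_i^*}&\ge\mu_i\norm{y_i-y_i^*}^2,\label{eq:mon}\\
\norm{f_i(y_i)-f_i(y_i')}&\le L_i\norm{y_i-y_i'}.\label{eq:lip}
\end{align}
For $\alpha,\beta,\gamma>0$ these are the hypotheses behind \eqref{eq:old}. To pass monotonicity between the operators we also assume that at the equilibrium every good has a cost and is in demand:
\begin{equation}\label{eq:pos}
p(x^*)>0,\qquad c(\lambda^*)>0.
\end{equation}
No signs are prescribed at other points. Some condition of this kind is needed when $\beta=0$, because the price of a good that nobody wants may be undetermined.

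Let $\sigma=\norm{M^{-1}}^{-1}$ and $\theta=\norm{BM^{-1}}$, in the spectral norm. The \emph{effective moduli} are
\begin{equation}\label{eq:hats}
\begin{gathered}
\hat\alpha=\max\Big\{\alpha,\frac{\beta\sigma^2}{L_c^2}\Big\},\qquad
\hat\beta=\max\Big\{\beta,\min\Big\{\frac{\alpha\sigma^2}{L_p^2},\frac{\gamma}{\theta^2}\Big\}\Big\},\\
\hat\gamma=\max\{\gamma,\gamma_0\}.
\end{gathered}
\end{equation}
Here $\gamma_0=0$ if $\beta=0$. If $\beta>0$, then $\gamma_0$ is the smallest eigenvalue of $BW^{-1}B^T$, where
\begin{equation}\label{eq:W}
W=L_p^2\hat\alpha^{-1}I+\beta^{-1}M^TM.
\end{equation}
All three effective moduli are positive exactly when
\begin{equation}\label{eq:crit}
\alpha\gamma>0,\qquad\text{or}\qquad\beta\gamma>0,\qquad\text{or}\qquad\beta>0\text{ and }\operatorname{rank}B=m.
\end{equation}
The first case admits consumption that is nonnegative everywhere. The last admits constant unit costs and fixed resources.

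We write $(\hat\mu_1,\hat\mu_2,\hat\mu_3)=(\hat\alpha,\hat\beta,\hat\gamma)$ and call $\varkappa_i=\hat\mu_i/L_i$ the effective condition numbers.

\section{Existence and Recovery of NPCE}
We first check that the equilibrium is well defined without $\delta>0$.

\begin{theorem}\label{th:exist}
\begin{enumerate}
\item If $p$ and $r$ are continuous and strongly monotone on their orthants, and $-c$ is continuous and monotone, then an NPCE exists.
\item If an NPCE satisfies \eqref{eq:pos}, then $x^*>0$, $\lambda^*>0$ and
\begin{equation}\label{eq:bal}
Mx^*=c(\lambda^*),\qquad M^T\lambda^*=p(x^*)+B^Tv^*.
\end{equation}
If \eqref{eq:mon} and \eqref{eq:crit} hold as well, it is the only NPCE.
\end{enumerate}
\end{theorem}
\begin{proof}
1. Let $\bar y=(\bar x,0,0)$ with $\bar x=M^{-1}([c(0)]_++\one)\ge0$. The second block of $-g(\bar y)$ is at least $\one$. With $\alpha,\gamma>0$ the global moduli, monotonicity gives for $y\in\Omega$
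\[
\inner{-g(y),y-\bar y}\ge\alpha\norm{x-\bar x}^2+\gamma\norm v^2+\inner{\one,\lambda}-\norm{g(\bar y)}(\norm{x-\bar x}+\norm v).
\]
So the set of $y\in\Omega$ where the left side is negative is bounded. For a continuous operator on a closed convex set, this implies that the VI has a solution \cite[Proposition 2.2.3]{FP}.

2. We have $x^*\ge Mx^*\ge c(\lambda^*)>0$, so complementarity gives the second equation in \eqref{eq:bal}. Then $\lambda^*\ge M^T\lambda^*>0$, which gives the first.

Let $y$ be another NPCE. Adding the two VIs and using \eqref{eq:mon}, we obtain $\sum_i\mu_i\norm{y_i-y_i^*}^2\le0$.

If $\alpha\gamma>0$, then $x=x^*>0$ and $v=v^*$. Hence $M^T\lambda=p(x^*)+B^Tv^*$ and $\lambda=\lambda^*$.

If $\beta>0$, then $\lambda=\lambda^*>0$. Hence $Mx=c(\lambda^*)$, so $x=x^*>0$ and $B^Tv=B^Tv^*$. Either $\gamma>0$ or $\operatorname{rank}B=m$ now gives $v=v^*$.
\end{proof}

From here through Section 5 we assume \eqref{eq:crit}. Put $D=\operatorname{diag}(\hat\alpha I,\hat\beta I,\hat\gamma I)$ and $\norm y_D^2=\inner{Dy,y}$. Monotonicity controls only the quantity
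\[
\mathcal E(y)=\alpha\norm{x-x^*}^2+\beta\norm{\lambda-\lambda^*}^2+\gamma\norm{v-v^*}^2,
\]
which may ignore whole blocks. We recover those blocks from Leontief's systems \eqref{eq:bal}.

Define the \emph{correction} $\mathcal C(y)=(x^+,\lambda^+,v^+)$. A block with $\hat\mu_i=\mu_i$ is left unchanged. The others are
\begin{align}
x^+&=[M^{-1}c(\lambda)]_+&&\text{if }\hat\alpha>\alpha,\label{eq:cx}\\
\lambda^+&=[M^{-T}(p(x)+B^Tv)]_+&&\text{if }\hat\beta>\beta,\label{eq:cl}\\
v^+&=[(BW^{-1}B^T)^{-1}BW^{-1}(M^T\lambda-p(x^+))]_+&&\text{if }\hat\gamma>\gamma.\label{eq:cv}
\end{align}
Formula \eqref{eq:cx} produces what is demanded, \eqref{eq:cl} prices goods at full cost, and \eqref{eq:cv} imputes the surplus to the factors.

\begin{lemma}\label{lm:corr}
If \eqref{eq:mon}--\eqref{eq:pos} hold, then $\norm{\mathcal C(y)-y^*}_D^2\le7\mathcal E(y)$ for all $y\in\Omega$.
\end{lemma}
\begin{proof}
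Write $\mathcal E=\mathcal E(y)$. An unchanged block contributes at most $\mathcal E$. In the other blocks, taking the positive part does not increase the distance to $y_i^*$.

For \eqref{eq:cx}, equation \eqref{eq:bal} gives $\norm{x^+-x^*}\le L_c\sigma^{-1}\norm{\lambda-\lambda^*}$. So $\hat\alpha\norm{x^+-x^*}^2\le\mathcal E$ in all cases.

For \eqref{eq:cl} we have $\norm{\lambda^+-\lambda^*}\le L_p\sigma^{-1}\norm{x-x^*}+\theta\norm{v-v^*}$. So $\hat\beta\norm{\lambda^+-\lambda^*}^2\le2\mathcal E$.

For \eqref{eq:cv}, let $\tilde v$ be the vector in brackets. In the inner product defined by $W^{-1}$, the vector $B^T(\tilde v-v^*)$ is the orthogonal projection of $M^T(\lambda-\lambda^*)-(p(x^+)-p(x^*))$ on the range of $B^T$. By \eqref{eq:W}, $MW^{-1}M^T\preceq\beta I$ and $W^{-1}\preceq\hat\alpha L_p^{-2}I$. Therefore
\begin{align*}
\sqrt{\gamma_0}\norm{\tilde v-v^*}&\le\norm{B^T(\tilde v-v^*)}_{W^{-1}}\\
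&\le\sqrt\beta\norm{\lambda-\lambda^*}+\sqrt{\hat\alpha}\norm{x^+-x^*}\le2\sqrt{\mathcal E}.
\end{align*}
The three contributions total at most $(1+2+4)\mathcal E$.
\end{proof}

\section{Multirate Pseudo-Gradient Method for finding NPCE}
Evaluating the parts of an operator at different frequencies is the idea of sliding (see \cite{LanOuyang,KB}). As in \cite{KB}, we replace each operator by an affine model and renew the model by a step of Tseng's type \cite{Tseng00}. For the matrix $S$ we use variance reduction in the manner of \cite{CJST19,AM}. We put these devices in one loop, whose analysis compares the iterates only with $y^*$.

Put
\[
\varkappa_S^{-1}=\frac{\norm M}{\sqrt{\hat\alpha\hat\beta}}+\frac{\norm B}{\sqrt{\hat\alpha\hat\gamma}},\qquad \ell=4\varkappa_S^{-1},\qquad q=2n+m.
\]
We need independent copies $S_k$ of a random matrix such that
\begin{equation}\label{eq:est}
\E S_k=S,\qquad \E\norm{D^{-1}S_ky}_D^2\le\ell^2\norm y_D^2,\quad\forall y\in\R^q.
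\end{equation}
The sampling rule in the next proof, and its advantage for nonnegative matrices, come from Carmon, Jin, Sidford and Tian \cite{CJST20}.

\begin{lemma}\label{lm:sample}
The choice $S_k=S$ satisfies \eqref{eq:est}. So does a random matrix with at most $q$ nonzero entries, which can be drawn in $\Oh(n)$ operations after $\Oh(n^2)$ operations of preparation.
\end{lemma}
\begin{proof}
Let $G=D^{-1/2}SD^{-1/2}$. Then $\norm G\le\varkappa_S^{-1}$, which proves the first claim.

Let $|\cdot|$ denote entrywise absolute value. Productivity gives $a_{jj}<1$, so $|M|=2\operatorname{diag}(M)-M$ and $\norm{|M|}\le3\norm M$. Since $|B|=B$, we obtain $\norm{|G|}\le3\varkappa_S^{-1}$.

Let $s_j=\sum_i|G_{ij}|$ and $\Sigma=\sum_js_j^2=\norm{|G|^T\one}^2\le9q\varkappa_S^{-2}$. Draw $(i,j)$ with probability $\pi_{ij}=|G_{ij}|s_j/\Sigma$, and let $G'$ have the single entry $G_{ij}/\pi_{ij}$ in that position. Then $\E G'=G$ and
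\[
\E\norm{G'y}^2=\sum_{\pi_{ij}>0}G_{ij}^2y_j^2/\pi_{ij}\le\Sigma\norm y^2,
\]
where $y_j$ denotes a scalar coordinate. The mean $\bar G$ of $q$ independent copies of $G'$ satisfies
\[
\E\norm{\bar Gy}^2\le\norm{Gy}^2+q^{-1}\Sigma\norm y^2\le10\varkappa_S^{-2}\norm y^2.
\]
Take $S_k=D^{1/2}\bar GD^{1/2}$. An alias table \cite{Vose}, built in $\Oh(n^2)$ operations, produces each pair $(i,j)$ in $\Oh(1)$ operations.
\end{proof}

The multirate pseudo-gradient (MPG) method has two forms. In the \emph{deterministic} form, $S_k=S$ and $T=1$. In the \emph{randomized} form, $S_k$ is the sparse matrix of Lemma \ref{lm:sample} and $T$ is the least power of two with $T\ge q$.

In both forms, let $N_1,N_2,N_3$ and $K$ be the least numbers in $\{1,2,4,\dots\}$ with
\begin{equation}\label{eq:par}
N_i\ge28\varkappa_i^{-1},\qquad K\ge\max\{N_1,N_2,N_3,T,56\ell\sqrt T\}.
\end{equation}
Put $T_i=K/N_i$, $a=\ell\sqrt T$ and $b=\ell/\sqrt T$.

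A \emph{stage} starts from $y_0\in\Omega$ with $z_0=w=y_0$ and $u_i=y_{0,i}$. For $k=1,\dots,K$ it does the following.
\begin{enumerate}
\item For $i=1,2,3$ compute
\begin{equation}\label{eq:y}
y_{k,i}=\left[\frac{L_iu_i+\hat\mu_i(az_{k-1,i}+bw_i)-f_i(u_i)-(Sw)_i}{L_i+\hat\mu_i(a+b)}\right]_+.
\end{equation}
\item Draw $S_k$ and compute
\begin{equation}\label{eq:z}
z_k=y_k-a^{-1}D^{-1}S_k(y_k-w).
\end{equation}
\item For each $i$ such that $T_i$ divides $k$, let $\bar u_i$ be the mean of $y_{k-T_i+1,i},\dots,y_{k,i}$. Replace $u_i$ by $[\tilde u_i]_+$, where
\begin{equation}\label{eq:u}
\tilde u_i=\bar u_i-L_i^{-1}\big(f_i(\bar u_i)-f_i(u_i)\big).
\end{equation}
\item If $T$ divides $k$, replace $w$ by the mean of $y_{k-T+1},\dots,y_k$.
\end{enumerate}
The stage returns $\mathcal C(\bar y)$, where $\bar y=K^{-1}\sum_{k=1}^Ky_k$, and the next stage starts there.

The values $f_i(u_i)$ and $Sw$ are stored and are recomputed only when their arguments are replaced. The operators are evaluated only on their orthants.

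Like the methods of \cite{Polyak}, MPG is a pricing mechanism. In \eqref{eq:y} outputs respond to profit, and prices respond to excess demand. Producers, consumers and factor owners revise their quotes $f_i(u_i)$ on separate clocks, and a well conditioned sector seldom needs to revise.

\section{Convergence rate of the MPG method}
We use the identity
\begin{equation}\label{eq:id}
2\inner{z'-z,y-y^*}=\norm{z'-y^*}^2-\norm{z-y^*}^2+\norm{z-y}^2-\norm{z'-y}^2,
\end{equation}
which holds in any inner product.

\begin{lemma}\label{lm:stage}
If \eqref{eq:mon} and \eqref{eq:lip} hold, then $\E\,\mathcal E(\bar y)\le\frac1{28}\norm{y_0-y^*}_D^2$.
\end{lemma}
\begin{proof}
With the values of $u_i$ and $w$ used in \eqref{eq:y} at step $k$, put
\[
\varphi_{k,i}=f_i(u_i)+L_i(y_{k,i}-u_i),\qquad s_k=Sw+aD(y_k-z_{k-1})+bD(y_k-w).
\]
The projection inequality for \eqref{eq:y} gives $\inner{\varphi_k+s_k,y_k-y^*}\le0$. Together with \eqref{eq:VI} this yields
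\begin{equation}\label{eq:main}
\sum_{i=1}^3\inner{\varphi_{k,i}-f_i(y_i^*),y_{k,i}-y_i^*}+\inner{s_k-Sy^*,y_k-y^*}\le0.
\end{equation}
We bound the sum over $k$ of each term from below.

Fix $i$ and one period of $T_i$ steps during which $u_i$ is constant. The $i$-th term of \eqref{eq:main} is a convex function of $y_{k,i}$. So its mean over the period is at least its value at $\bar u_i$. By \eqref{eq:u}, that value is
\[
\inner{f_i(\bar u_i)-f_i(y_i^*),\bar u_i-y_i^*}+L_i\inner{\tilde u_i-u_i,\bar u_i-y_i^*}.
\]
From \eqref{eq:lip} we have $\norm{\tilde u_i-\bar u_i}\le\norm{u_i-\bar u_i}$. By \eqref{eq:mon} and \eqref{eq:id}, the value is therefore at least
\[
\mu_i\norm{\bar u_i-y_i^*}^2+\frac{L_i}2\Big(\norm{[\tilde u_i]_+-y_i^*}^2-\norm{u_i-y_i^*}^2\Big).
\]
Sum over the $N_i$ periods. The second part telescopes, and the mean of the vectors $\bar u_i$ is $\bar y_i$. Hence
\begin{equation}\label{eq:nl}
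\frac1K\sum_{k=1}^K\inner{\varphi_{k,i}-f_i(y_i^*),y_{k,i}-y_i^*}\ge\mu_i\norm{\bar y_i-y_i^*}^2-\frac{L_i}{2N_i}\norm{y_{0,i}-y_i^*}^2.
\end{equation}

For the last term of \eqref{eq:main}, formula \eqref{eq:z} gives
\[
s_k=\big[Sw+S_k(y_k-w)\big]+aD(z_k-z_{k-1})+bD(y_k-w).
\]
The matrix $S_k$ is independent of $y_k$ and $w$. So the bracket has conditional mean $Sy_k$, and $\inner{Sy_k-Sy^*,y_k-y^*}=0$. By \eqref{eq:est} and $ab=\ell^2$,
\[
a\,\E\norm{z_k-y_k}_D^2\le b\,\E\norm{y_k-w}_D^2.
\]
Apply \eqref{eq:id} in the $D$ inner product to $(z',z)=(z_k,z_{k-1})$ and to $(z',z)=(y_k,w)$. We obtain
\begin{multline*}
2\E\inner{s_k-Sy^*,y_k-y^*}\ge a\,\E\big(\norm{z_k-y^*}_D^2-\norm{z_{k-1}-y^*}_D^2\big)\\
+b\,\E\big(\norm{y_k-y^*}_D^2-\norm{w-y^*}_D^2\big).
\end{multline*}
Over a period of $T$ steps with constant $w$, convexity gives $\sum_k\norm{y_k-y^*}_D^2\ge T\norm{w'-y^*}_D^2$, where $w'$ is the next value of $w$. Thus both parts telescope. Since $a+bT=2\ell\sqrt T$,
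\begin{equation}\label{eq:lin}
\frac1K\sum_{k=1}^K\E\inner{s_k-Sy^*,y_k-y^*}\ge-\frac{\ell\sqrt T}K\norm{y_0-y^*}_D^2.
\end{equation}
Combining \eqref{eq:main}--\eqref{eq:lin}, we find
\[
\E\,\mathcal E(\bar y)\le\sum_{i=1}^3\frac{L_i}{2N_i}\norm{y_{0,i}-y_i^*}^2+\frac{\ell\sqrt T}K\norm{y_0-y^*}_D^2.
\]
By \eqref{eq:par}, the sum and the last term are each at most $\norm{y_0-y^*}_D^2/56$.
\end{proof}

Let $y^{(0)}\in\Omega$ be the starting point and $y^{(s)}$ the result of stage $s$. The constants of the problem are regarded as known.

\begin{theorem}\label{th:upper}
Let $y^*$ be an NPCE for which \eqref{eq:mon}--\eqref{eq:pos} and \eqref{eq:crit} hold, and let $0<\epsilon\le1/2$. Then:
\begin{enumerate}
\item both forms of MPG satisfy
\[
\E\norm{y^{(s+1)}-y^*}_D^2\le\tfrac14\,\E\norm{y^{(s)}-y^*}_D^2;
\]
\item the accuracy $\E\norm{y^{(s)}-y^*}_D^2\le\epsilon^2\norm{y^{(0)}-y^*}_D^2$ is reached with
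\begin{equation}\label{eq:counts}
\Oh\big((1+\varkappa_i^{-1})\ln\epsilon^{-1}\big)\quad\text{evaluations of }f_i,\qquad i=1,2,3;
\end{equation}
\item with $\mathcal N=1+\varkappa_1^{-1}+\varkappa_2^{-1}+\varkappa_3^{-1}$, the other operations number
\begin{equation}\label{eq:ops}
\Oh\big((n^2+n\mathcal N+n^{3/2}\varkappa_S^{-1})\ln\epsilon^{-1}\big)
\end{equation}
in the randomized form and $\Oh(n^2(\mathcal N+\varkappa_S^{-1})\ln\epsilon^{-1})$ in the deterministic form, apart from $\Oh(n^3)$ operations spent once on the matrices in \eqref{eq:cx}--\eqref{eq:cv}, if those formulas are used;
\item if $\alpha,\beta,\gamma>0$, statements 1--3 also hold without \eqref{eq:pos}, with $\hat\mu_i$ replaced by $\mu_i$ throughout and $\mathcal C$ by the identity.
\end{enumerate}
\end{theorem}
\begin{proof}
Statement 1 follows from Lemmas \ref{lm:corr} and \ref{lm:stage}, applied conditionally on $y^{(s)}$. So $\lceil\log_2\epsilon^{-1}\rceil$ stages suffice.

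A stage evaluates $f_i$ twice in each of its $N_i$ periods and at most twice in the correction. This proves statement 2.

In the randomized form a step costs $\Oh(n)$ operations, and the $K/T$ products $Sw$ cost $\Oh(n^2K/T)=\Oh(nK)$. The correction costs $\Oh(n^2)$. Since $K=\Oh(\mathcal N+n+\sqrt n\,\varkappa_S^{-1})$, we obtain \eqref{eq:ops}. In the deterministic form a step costs $\Oh(n^2)$ and $K=\Oh(\mathcal N+\varkappa_S^{-1})$.

Lemmas \ref{lm:sample} and \ref{lm:stage} hold for arbitrary positive weights $\hat\mu_i$ and do not use \eqref{eq:pos}. For $\hat\mu_i=\mu_i$ we have $\mathcal E(y)=\norm{y-y^*}_D^2$, which proves statement 4.
\end{proof}

\textbf{Remark 1}. Assume only the hypotheses of Theorem 5 in \cite{Polyak}. Varying one block of $y$ at a time shows that we may take $L_p=L_c=L_r=L$, and that $\norm M,\norm B\le L$. Apply statement 4 with $\alpha=\beta=\gamma=\delta$. Relative accuracy $\epsilon$ in the Euclidean norm, in mean square, then takes $\Oh(\varkappa^{-1}\ln\epsilon^{-1})$ evaluations and
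\[
\Oh\big((n^2+n^{3/2}\varkappa^{-1})\ln\epsilon^{-1}\big)
\]
other operations. This is the total cost if an evaluation takes $\Oh(n^{3/2})$ operations. If it takes $\Oh(n^2)$, as \cite{Polyak} allows, either form of MPG recovers \eqref{eq:old}.

\section{Lower complexity bounds for finding NPCE}
In a fixed dimension, cutting plane methods depend only logarithmically on the condition number. A lower bound matching \eqref{eq:counts} must therefore let the dimension grow.

We keep the technology and let it be used in $k$ regions, that is, we replace $(A,B)$ by $(A\otimes I_k,B\otimes I_k)$. This changes none of $\sigma,\theta,\hat\alpha,\hat\beta,\hat\gamma$. We keep the letters $M,B,S$ for the replicated matrices. The operators may link the regions.

Let $\sigma_B^2$ be the smallest eigenvalue of $BB^T$. We assume
\begin{equation}\label{eq:nd}
4\mu_i\le L_i\quad(i=1,2,3),\qquad L_pL_c\ge2\sigma^2,\qquad L_pL_r\ge5\sigma_B\norm B.
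\end{equation}
These conditions only bound the Lipschitz constants from below, like Assumption 5 of \cite{KB}. They exclude problems that are easy for other reasons. For instance, if factors are free and $L_pL_c<\sigma^2$, then alternating \eqref{eq:cx} and \eqref{eq:cl} is a contraction without any monotonicity.

The first lemma finds a direction in which two of the operators give the third no more help than \eqref{eq:hats} predicts.

\begin{lemma}\label{lm:mode}
Assume \eqref{eq:nd} and fix $i$. In the economy with three regions there is a vector $Y=(Y_1,Y_2,Y_3)=(X,\Lambda,V)$, of arbitrary signs, such that:
\begin{enumerate}
\item for each $j\ne i$, either $j=3$ and $V=0$, or
\begin{equation}\label{eq:adm}
\norm{(SY)_j}\le L_j\norm{Y_j},\qquad-\inner{(SY)_j,Y_j}\ge\mu_j\norm{Y_j}^2;
\end{equation}
\item $\norm{Y_i}=1$, $\norm{(SY)_i}\le L_i/2$, and $\zeta=\inner{(SY)_i,Y_i}$ lies in $[0,8\hat\mu_i]$.
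\end{enumerate}
\end{lemma}
\begin{proof}
Choose unit vectors $u,u'\in\R^n$ with $Mu=\sigma u'$ and $M^Tu'=\sigma u$. Let $e(t)=(t,\sqrt{1-t^2})\in\R^2$. Unused regions are filled with zeros.

\emph{Production, $i=1$.} In two regions take $V=0$ and
\begin{equation}\label{eq:modep}
X=X'=u\otimes e(1),\qquad\Lambda=\Lambda'=-\frac\sigma{L_c}\,u'\otimes e(\beta/L_c).
\end{equation}
Then $\norm{MX'}=L_c\norm{\Lambda'}$ and $-\inner{MX',\Lambda'}=\beta\norm{\Lambda'}^2$, which gives \eqref{eq:adm} for $j=2$. Also $\norm{(SY)_1}=\sigma^2/L_c\le L_p/2$ and $\zeta=\beta\sigma^2/L_c^2\le\hat\alpha$.

\emph{Consumption, $i=2$.} We give two vectors and use the one with smaller $\zeta$. The first is
\[
X=\frac\sigma{L_p}\,u\otimes e(\alpha/L_p),\qquad\Lambda=u'\otimes e(1),\qquad V=0.
\]
Both parts of \eqref{eq:adm} hold with equality for $j=1$. Moreover $\norm{MX}=\sigma^2/L_p\le L_c/2$ and $\zeta=\alpha\sigma^2/L_p^2$.

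For the second, suppose $\gamma>0$ and put $W_1=L_pI+\gamma^{-1}B^TB$. Let $\Lambda$ be a unit eigenvector of $MW_1^{-1}M^T$ for its smallest eigenvalue, and put $X=W_1^{-1}M^T\Lambda$ and $V=\gamma^{-1}BX$. Then $-(SY)_1=L_pX$ and $-(SY)_3=\gamma V$, so \eqref{eq:adm} holds. Further, $(SY)_2=\zeta\Lambda$ with
\[
\zeta=\norm{M^{-T}W_1M^{-1}}^{-1}\le\min\{\sigma^2/L_p,\;\gamma/\theta^2\}.
\]
If $\gamma=0$, take instead $X=0$ and any $V$ for which $\Lambda=M^{-T}B^TV$ has norm one. Then $SY=0$ and $\zeta=0$. In both cases the smaller of the two values of $\zeta$ is at most $\hat\beta$.

\emph{Factors, $i=3$.} If $\beta=0$, take $X=0$, any unit $V$, and $\Lambda=M^{-T}B^TV$. Again $SY=0$.

Let $\beta>0$. From \eqref{eq:nd} we have $\hat\alpha\le L_p/4$, so
\[
\omega:=L_p^2/(8\hat\alpha)\ge L_p/2\ge2\alpha.
\]
Put $W_2=\omega I+\beta^{-1}M^TM$. Let $V_0$ be a unit eigenvector of $BW_2^{-1}B^T$ for its smallest eigenvalue $\zeta_0$. Since $W_2\succeq W/8$ and $W_2\succeq\omega I$, we have $\zeta_0\le8\gamma_0$ and $\zeta_0\le\sigma_B^2/\omega$. Put
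\[
X_0=-W_2^{-1}B^TV_0,\qquad\Lambda_0=-\beta^{-1}MX_0,\qquad t=\sqrt2\,\omega\norm{X_0}/L_p.
\]
Place $(X_0,\Lambda_0,V_0)$ in the first region, and $t(X',\Lambda',0)$ from \eqref{eq:modep} in the other two.

Each of the two parts satisfies \eqref{eq:adm} for $j=2$, hence so does $Y$. For $j=1$ we have $-(SY)_1=\omega X_0\oplus tM^T\Lambda'$. Therefore
\[
\norm{(SY)_1}^2=\omega^2\norm{X_0}^2+t^2\sigma^4/L_c^2\le\tfrac34L_p^2t^2\le L_p^2\norm X^2
\]
and
\begin{align*}
-\inner{(SY)_1,X}-\alpha\norm X^2&=(\omega-\alpha)\norm{X_0}^2-(\alpha+\beta\sigma^2/L_c^2)t^2\\
&\ge\tfrac12\omega\norm{X_0}^2-2\hat\alpha t^2=0.
\end{align*}
Next, $\zeta=-\inner{BX_0,V_0}=\zeta_0\le8\hat\gamma$. Finally, $\omega\norm{X_0}^2\le\inner{W_2X_0,X_0}=\zeta_0\le\sigma_B^2/\omega$, so
\[
\norm X^2=\norm{X_0}^2+t^2\le6\omega^2\norm{X_0}^2/L_p^2\le6\sigma_B^2/L_p^2.
\]
By \eqref{eq:nd}, $\norm{(SY)_3}=\norm{BX}\le L_r/2$.
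\end{proof}

Along this direction we shall place a hard equation. Its tridiagonal form is classical (see \cite{Nemirovsky,Zhang}). The use of a flat zone and a random rotation against randomized methods follows \cite{WS,CDHS}. We have to make these devices compatible with monotonicity at the solution.

\begin{lemma}\label{lm:chain}
Let $\mu\ge0$, $\eta>0$, and let $N\ge1$ be an integer. There are $d$ and a family of pairs $(h,\xi^*)$, with $h:\R^d\to\R^d$ and a common value of $\norm{\xi^*}>0$, such that:
\begin{enumerate}
\item $h$ is $6\eta$-Lipschitz, $\mu\xi^*+h(\xi^*)=0$, and $\inner{h(\xi)-h(\xi^*),\xi-\xi^*}\ge0$ for all $\xi$;
\item for every randomized procedure that evaluates $h$ at most $N$ times and returns up to three vectors, there is a pair in the family for which, with probability at least $1/2$, every returned vector $\hat\xi$ satisfies
\[
\norm{\hat\xi-\xi^*}\ge\tfrac15e^{-(N+1)\mu/\eta}\norm{\xi^*}.
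\]
\end{enumerate}
\end{lemma}
\begin{proof}
Put $J=2N+1$ and $\nu=\eta/(N+1)$. Define $\rho\in(0,1)$ by $\rho^{-1}-\rho=2(\mu+\nu)/\eta$. Since $\sinh t\ge t$ for $t\ge0$, we have $\rho\ge e^{-(\mu+\nu)/\eta}$.

Let $H$ be the matrix with indices $0,\dots,J$ whose nonzero entries are $H_{j,j+1}=-H_{j+1,j}=\eta/2$ and $H_{JJ}=\rho\eta/2$. Then $\norm H\le\eta$ and $H+H^T\succeq0$. The vector $a^*=(1,\rho,\dots,\rho^J)$ satisfies
\[
Ha^*=-(\mu+\nu)a^*+\frac\eta{2\rho}e_0.
\]

Put $\tau=\nu\rho^J/(5\eta)$. Let $\psi$ be the continuous odd function that is zero on $[0,\tau]$, affine on $[\tau,2\tau]$, and the identity beyond $2\tau$. It acts on vectors coordinatewise. It is 2-Lipschitz, $|\psi(t)|\le|t|$, $|\psi(t)-t|\le\tau$, and $\psi(a^*)=a^*$.

Put $R=\max\{(2\rho)^{-1},(3+2\mu/\nu)\norm{a^*}\}$ and $\chi(\xi)=\min\{1,[2-\norm\xi/R]_+\}$. For a matrix $U$ with orthonormal columns $U_0,\dots,U_J\in\R^d$ define
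\[
\xi^*=Ua^*,\qquad h_0(\xi)=UH\psi(U^T\xi)-\frac\eta{2\rho}U_0,\qquad h(\xi)=\nu\xi+\chi(\xi)h_0(\xi).
\]

1. The map $h_0$ is $2\eta$-Lipschitz, and $\norm{h_0(\xi)}\le3\eta R$ for $\norm\xi\le2R$. The function $\chi$ is $R^{-1}$-Lipschitz and vanishes outside that ball. So $h$ is Lipschitz with constant $\nu+5\eta\le6\eta$. Also $\chi(\xi^*)=1$ and $h_0(\xi^*)=-(\mu+\nu)\xi^*$, which gives the equation.

Let $a=U^T\xi$. If $\psi(a_j)\ne a_j$, then $|a_j|<2\tau$ and $|a_j-a_j^*|\ge3\rho^J/5$. Hence $\norm{\psi(a)-a}\le\frac\nu{3\eta}\norm{a-a^*}$, and
\[
\inner{h_0(\xi)-h_0(\xi^*),\xi-\xi^*}\ge\inner{H(\psi(a)-a),a-a^*}\ge-\frac\nu3\norm{\xi-\xi^*}^2.
\]
If $\chi(\xi)<1$, then $\norm\xi>R$, and so $\norm{h_0(\xi^*)}\le\frac\nu2\norm{\xi-\xi^*}$. Monotonicity at $\xi^*$ now follows from
\[
h(\xi)-h(\xi^*)=\nu(\xi-\xi^*)+\chi(\xi)\big(h_0(\xi)-h_0(\xi^*)\big)-(1-\chi(\xi))h_0(\xi^*).
\]

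2. Draw $U$ uniformly. Call $\xi$ \emph{$k$-blind} if $\norm\xi\ge2R$, or if $|\inner{\xi,U_j}|\le\tau$ for all $j\ge k$. Let $h^{(k)}$ be obtained from $h$ by replacing $\psi(\inner{\xi,U_j})$ with zero for all $j\ge k$. It depends only on $U_0,\dots,U_k$, and it agrees with $h$ at $k$-blind points.

Run the procedure, answering its $k$-th query with $h^{(k)}$. That query $\xi$ depends only on the random seed and on $U_0,\dots,U_{k-1}$. Given these, each $U_j$ with $j\ge k$ is uniform on the unit sphere of a subspace of dimension $d-k$. So the conditional mean of $\inner{\xi,U_j}^2$ is at most $\norm\xi^2/(d-k)$. By Markov's inequality, the query fails to be $k$-blind with probability at most
\[
\frac{4(J+1)R^2}{\tau^2(d-J)}.
\]
The same holds for each returned vector, with $k=N+1$.

Choose $d$ so that these at most $N+3$ probabilities total at most $1/2$. By averaging, there is a fixed $U$ for which no failure occurs with probability at least $1/2$. On that event the run coincides with the run on $h$, and each returned vector is $(N+1)$-blind.

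If $\norm{\hat\xi}\ge2R$, its error is at least $\norm{\xi^*}$. Otherwise
\[
\norm{\hat\xi-\xi^*}^2\ge\sum_{j=N+1}^{2N+1}(\rho^j-\tau)^2\ge\frac{16}{25}\cdot\frac{\rho^{2N+2}}2\norm{\xi^*}^2.
\]
It remains to use $\rho^{N+1}\ge e^{-1}e^{-(N+1)\mu/\eta}$ and $4/(\sqrt2\,e)>1$.
\end{proof}

\begin{theorem}\label{th:lower}
Fix a technology, constants satisfying \eqref{eq:nd}, an index $i$ and an integer $N\ge1$. There are a number of regions, a starting point $y^\circ$ and affine operators $f_j$, $j\ne i$, with the following property.

For every deterministic or randomized method that knows these data and evaluates $f_i$ at most $N$ times, there is an operator $f_i$ such that:
\begin{enumerate}
\item the economy has an NPCE $y^*$ satisfying \eqref{eq:mon}--\eqref{eq:pos}, and $y_i^*\ne y_i^\circ$;
\item with probability at least $1/2$, the output $\hat y$ satisfies
\begin{equation}\label{eq:lower}
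\norm{\hat y_j-y_j^*}\ge\tfrac15e^{-216\varkappa_i(N+1)}\norm{y_j^\circ-y_j^*},\qquad j=1,2,3.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
Take $Y$ and $\zeta$ from Lemma \ref{lm:mode}. Apply Lemma \ref{lm:chain} with $\mu=\mu_i+\zeta\le9\hat\mu_i$ and $\eta=L_i/24$.

For a unit vector $e$ and any vector $z$, the matrix $Q(e,z)=ze^T-ez^T$ is skew-symmetric. It sends $e$ to $z-\inner{z,e}e$, and its norm is the length of that vector.

For $j\ne i$ with $Y_j\neq0$, put
\[
P_j=\inner{z,e}I+Q(e,z),\qquad e=Y_j/\norm{Y_j},\qquad z=-(SY)_j/\norm{Y_j}.
\]
By \eqref{eq:adm}, $P_j$ is monotone with modulus at least $\mu_j$, and $\norm{P_j}=\norm z\le L_j$. If $Y_j=0$, put $P_j=\mu_jI$. In both cases $P_jY_j+(SY)_j=0$, except possibly when $j=3$ and $V=0$.

For block $i$ put $P_i=\mu_iI-Q(Y_i,(SY)_i)$. Then $\norm{P_i}\le3L_i/4$ and $P_iY_i+(SY)_i=\mu Y_i$.

Now pass to $3d$ regions. For $t>0$ set $(v^\circ,o)=(0,t\one)$ if $V=0$, and $(v^\circ,o)=(t\one,0)$ otherwise. The vector $o$ will be an excess supply of factors. Put
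\[
x^\circ=tM^{-1}\one\ge t\one,\qquad\lambda^\circ=M^{-T}(t\one+B^Tv^\circ)\ge t\one,
\]
and $f^\circ=-Sy^\circ+(0;0;o)$. Define
\begin{align*}
f_j(y_j)&=f_j^\circ+(P_j\otimes I_d)(y_j-y_j^\circ),\qquad j\ne i,\\
f_i(y_i)&=f_i^\circ+(P_i\otimes I_d)(y_i-y_i^\circ)+Y_i\otimes h\big((Y_i^T\otimes I_d)(y_i-y_i^\circ)\big).
\end{align*}
Let $y^*=y^\circ+Y\otimes\xi^*$. Conditions \eqref{eq:mon} and \eqref{eq:lip} follow from the properties of the matrices $P_j$ and from statement 1 of Lemma \ref{lm:chain}.

Block $i$ of $f(y^*)+Sy^*$ equals $Y_i\otimes(\mu\xi^*+h(\xi^*))=0$. The other blocks vanish too, with one exception: if $V=0$, the third block is $t\one+(SY)_3\otimes\xi^*$, and $v^*=0$.

Take $t$ larger than $(\norm Y+\norm{SY})\norm{\xi^*}$, a number that is the same for all pairs in the family. Then $y^*\in\Omega$ and the exceptional block is positive, so $y^*$ is an NPCE. Also
\[
p(x^*)=t\one-(SY)_1\otimes\xi^*>0,\qquad c(\lambda^*)=t\one+(SY)_2\otimes\xi^*>0.
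\]
This proves statement 1.

An evaluation of $f_i$ needs one evaluation of $h$, and none of the data known to the method depends on $h$. For each $j$ with $Y_j\ne0$ put
\[
\hat\xi_j=\norm{Y_j}^{-2}(Y_j^T\otimes I_d)(\hat y_j-y_j^\circ).
\]
Then $\norm{\hat y_j-y_j^*}\ge\norm{Y_j}\,\|\hat\xi_j-\xi^*\|$, while $\norm{y_j^\circ-y_j^*}=\norm{Y_j}\norm{\xi^*}$. Since $\mu/\eta\le216\varkappa_i$, statement 2 of Lemma \ref{lm:chain} gives \eqref{eq:lower}. For $Y_j=0$ the inequality is trivial.
\end{proof}

If \eqref{eq:crit} holds, Theorem \ref{th:lower} shows that a method guaranteeing the accuracy of Theorem \ref{th:upper} with at most $N$ evaluations of $f_i$, in any number of regions, must have
\[
N+1\ge\frac1{432\,\varkappa_i}\ln\frac1{50\epsilon^2}.
\]
Under \eqref{eq:nd} each $\varkappa_i$ is at most $1/4$; for $i=3$ use $\gamma_0\le\hat\alpha\sigma_B^2/L_p^2$. So for small $\epsilon$ this matches \eqref{eq:counts} up to an absolute constant.

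If \eqref{eq:crit} fails, then some $\varkappa_i=0$. No number of evaluations independent of the dimension then guarantees a relative error below $1/5$.

\textbf{Remark 2}. Against a deterministic method one can take $\psi$ to be the identity and $\chi=1$. Choose $U_k$ during the run, orthogonal to the earlier columns and to the first $k$ queries, and for $k>N$ also to the returned vectors. The same bound then holds with all three operators affine and globally monotone.

\section{NPCE with decreasing production costs}
Economies of scale correspond to $\alpha<0$ in \eqref{eq:mon}. The pseudo-gradient may then fail to be monotone even at $y^*$. We add to it a multiple of the excess demand, as in augmented Lagrangian methods (a related term is used in \cite{KB}):
\[
\tilde g(y)=g(y)+2\beta L_c^{-2}\big(M^T(c(\lambda)-Mx);\,0;\,0\big).
\]
Under \eqref{eq:lip}, $\tilde g$ is Lipschitz on $\Omega$. Let $\tilde L$ be its constant.

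\begin{theorem}\label{th:negative}
Let $\beta,\gamma>0$, $\alpha<0$ and $\alpha'=\alpha+\beta\sigma^2/L_c^2$.
\begin{enumerate}
\item If $\alpha'>0$ and the NPCE $y^*$ satisfies \eqref{eq:mon}--\eqref{eq:pos}, then $k$ evaluations of $\tilde g$ suffice to reduce $\norm{y-y^*}^2$ by the factor $(\tilde L/\tilde\delta)(1+\tilde\delta/\tilde L)^{1-k}$, where
\[
\tilde\delta=\min\{\alpha'/3,\;\alpha'L_c^2/(3\sigma^2),\;\gamma\}.
\]
\item If $\alpha'\le0$ and \eqref{eq:nd} holds, then the conclusion of Theorem \ref{th:lower} holds for $i=1$ with $\varkappa_1$ replaced by zero.
\end{enumerate}
\end{theorem}
\begin{proof}
1. Put $t=-\alpha L_c^2/(\beta\sigma^2)\in(0,1)$, $a=\norm{M(x-x^*)}/L_c$ and $b=\norm{\lambda-\lambda^*}$. Then $a\ge\sigma\norm{x-x^*}/L_c$, so $\alpha\norm{x-x^*}^2\ge-t\beta a^2$. By \eqref{eq:bal}, $\tilde g(y^*)=g(y^*)$. Hence \eqref{eq:VI}--\eqref{eq:lip} give
\[
\inner{-\tilde g(y),y-y^*}\ge\beta\big((2-t)a^2-2ab+b^2\big)+\gamma\norm{v-v^*}^2.
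\]
The quadratic form in $(a,b)$ has determinant $1-t$ and trace in $(0,3)$, so it is at least $(1-t)(a^2+b^2)/3$. Since $\beta(1-t)=\alpha'L_c^2/\sigma^2$, we obtain
\[
\inner{-\tilde g(y),y-y^*}\ge\tilde\delta\norm{y-y^*}^2,\qquad\forall y\in\Omega.
\]
For an $\tilde L$-Lipschitz operator with this property on a closed convex set, $k$ steps of operator extrapolation give the stated factor \cite[Theorem 2.3]{KLL}.

2. Repeat the proof of Theorem \ref{th:lower} with the vector \eqref{eq:modep} and with $\mu_1=-\beta\sigma^2/L_c^2$. By \eqref{eq:nd}, $|\mu_1|\le L_p/8$, so still $\norm{P_1}\le3L_p/4$. Now $\mu=\mu_1+\zeta=0$. The resulting operator $p$ satisfies \eqref{eq:mon} with modulus $\mu_1\ge\alpha$.
\end{proof}

\section{Concluding remarks}
The complexity of finding NPCE is governed by the effective moduli \eqref{eq:hats}, and it can be small when $\min\{\alpha,\beta,\gamma\}=0$. Under \eqref{eq:pos} and \eqref{eq:nd}, for nonnegative moduli, condition \eqref{eq:crit} is necessary and sufficient for a dimension-free linear rate. One method then attains the optimal order for all three operators.

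The cost of dropping the gradient assumption is visible in \eqref{eq:hats}. In the two-block setting of \cite{KB}, a gradient $p$ gives the consumption block the modulus $\sigma^2/L_p$. A general monotone $p$ gives only $\alpha\sigma^2/L_p^2$, and Theorem \ref{th:lower} shows that this loss is unavoidable.

We have not optimized the absolute constants, and we do not claim that the operation count \eqref{eq:ops} is optimal. For $\alpha<0$ the threshold $-\beta\sigma^2/L_c^2$ is exact, but we have not determined the optimal evaluation counts above it. The range of constants excluded by \eqref{eq:nd} also remains open.

\end{document}
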